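# ON THE INTEGER-VALUED PART IN THE RELAXED SUBSPACE PACKING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vertex packing is a special case of the problem of finding a largest subspace on which given bilinear forms vanish. We carry the theory of integer-valued variables over to this problem, where there are no vertices to scan. Over any field, the half-integral relaxation is persistent, and all its maximal optimal solutions leave the same residual system, up to isometry. Over a finite field F_q, we compute this system by a Las Vegas algorithm in expected polynomial time. Hence one can decide whether the relaxation is exact and, if so, find a largest subspace. An arbitrary instance of dimension n over F_q is solved in expected time q^{n²/8+O(n)}, up to a polynomial factor. When q and the ranks of the given forms are bounded, the time is exponential only in the integrality gap.

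## 1. INTRODUCTION

Let V be a vector space of dimension n over a field F, with bilinear forms b_1,…,b_m. We call this a *system*. A *packing* is a subspace U such that b_k(x,y) = 0 for all k and all x,y ∈ U. Adjoining the transposed forms does not change the packings, so we assume that the list is closed under transposition. Writing B = (b_1,…,b_m), we then have

B(y,x) = τB(x,y)  (1-1)

for a fixed permutation τ of the m coordinates. For a subspace X, let X^⊥ = {y : B(x,y) = 0 for all x ∈ X}. The *subspace packing problem* is

(SP)  α = Max dim U  s.t. U ⊆ U^⊥.

Its relaxation is

(SLP)  z = Max ½(dim S + dim S^⊥)  s.t. S ⊆ S^⊥.

The *gap* δ = z − α is nonnegative. In a basis adapted to S ⊆ S^⊥ ⊆ V, the objective of (SLP) gives the value 1 to the vectors in S, the value 0 to those outside S^⊥, and the value 1/2 to the others. Thus S and V/S^⊥ form the *integer-valued part* of the solution. Its fractional part is the *residual system* V_S = S^⊥/S, with the induced forms.

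Three cases explain the interest of (SP).

*Graphs.* Take V = F^n, with a form x_i y_j for each ordered pair of adjacent vertices. Let P be the set of coordinates that are not identically zero on S. Then S^⊥ consists of the vectors vanishing on the neighbourhood N(P), and S is a packing exactly when P is a vertex packing. So (SP) is the vertex packing problem and, by half-integrality, z is the value of its linear relaxation. Integer weights are obtained by duplicating vertices.

*Quadrics.* In characteristic different from 2, the packings for the polar forms of a list of quadratic forms are the linear spaces contained in their common zero set. The secret key of an oil and vinegar signature scheme is such a space [8,9].

*Groups.* Let Γ be a finite p-group such that Γ/Z(Γ) is elementary abelian. The commutator gives a system on Γ/Z(Γ). Its packings correspond to the abelian subgroups containing Z(Γ).

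For graphs, Nemhauser and Trotter [11] proved that the integer-valued variables of an optimal relaxed solution can be kept. Picard and Queyranne [12] proved that there is a unique maximal set of such variables, and found it by scanning the vertices and labeling from a maximum flow. A general system offers exponentially many vectors to scan. In their place we use the following two results. Let A_k : V → V* be the map x ↦ b_k(x,·), and put 𝒜X = Σ_k A_k X.

(i) (Ivanyos, Qiao and Subrahmanyam [7].) Let c = max_X (dim X − dim 𝒜X). If F is finite and |F| exceeds a fixed polynomial in n, one can find in polynomial time an integer d ≤ n+1 and d×d matrices Y_k such that Σ A_k ⊗ Y_k has rank (n−c)d.

(ii) (Rónyai [14].) Given a list of matrices over F_q, a minimal nonzero common invariant subspace can be found by a Las Vegas algorithm, in expected time polynomial in the input length.

Section 2 shows that, over any field, the integer-valued part can be kept and the smallest residual system is unique. The main result is in Section 3: over a finite field this system can be computed in expected polynomial time, so every instance with δ = 0 can be recognized and solved. Section 4 treats positive gaps over finite fields.

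The closest earlier work is that of Bei, Chen, Guan, Qiao and Sun [1], on alternating forms. They solve (SP) when V is the direct sum of two packings, and they find such a decomposition for odd q by the methods of [6]. These instances have δ = 0. Our result extends theirs as the König–Egerváry graphs extend the bipartite graphs, and it holds for every q. For general alternating systems they obtain the time bound q^{n²/6+O(n)}, which is the best known to us. We lower it to q^{n²/8+O(n)}.

The arguments of Section 2 have classical sources. Lemma 1 is the lattice argument of Chermak and Delgado [2]. Glauberman [5] has counterparts of Lemma 2 and of part of Theorem 4 for p-groups. Theorem 4 is also of the same kind as Witt's uniqueness of the anisotropic part and its extension in [13]. The operation in Lemma 3 is the one used in [12].

## 2. THE MAXIMUM INTEGER-VALUED PART

In this section F is arbitrary. For any subspace X put f(X) = dim X + dim X^⊥, and let 𝓛 be the set of subspaces maximizing f.

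**Lemma 1.** *The set 𝓛 is closed under sum, intersection and ⊥. For X,Y ∈ 𝓛,*

X^⊥⊥ = X and (X ∩ Y)^⊥ = X^⊥ + Y^⊥.  (2-1)

*The least member of 𝓛 is a packing. Hence max f = 2z, and the optimal solutions of (SLP) are the packings that belong to 𝓛.*

*Proof:* We always have (X+Y)^⊥ = X^⊥ ∩ Y^⊥ and (X∩Y)^⊥ ⊇ X^⊥ + Y^⊥. Therefore

f(X+Y) + f(X∩Y) ≥ f(X) + f(Y).

For X,Y ∈ 𝓛 equality must hold. This gives closure under sum and intersection, and the second identity in (2-1).

By (1-1), X ⊆ X^⊥⊥, so f(X^⊥) ≥ f(X). For X ∈ 𝓛 equality must hold again, so X^⊥ ∈ 𝓛 and X^⊥⊥ = X. In particular, the least member X_0 of 𝓛 satisfies X_0 ⊆ X_0^⊥. ∎

**Lemma 2.** *Let S be an optimal solution of (SLP).*

*(a) We have z(V_S) = ½ dim V_S. The optimal solutions for V_S are the spaces T/S, where T is an optimal solution for V containing S.*

*(b) Some maximum packing lies between S and S^⊥, and α(V) = dim S + α(V_S).*

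*(c) We have dim V_S ≤ 2(n − α(V)).*

*Proof:* If S ⊆ T ⊆ S^⊥, then also S ⊆ T^⊥ ⊆ S^⊥, and the orthogonal space of T/S in V_S is T^⊥/S. So the values of f at T and at T/S differ by 2 dim S, and T is a packing exactly when T/S is one. Since T = S is optimal, (a) follows.

Let U be a maximum packing and put U′ = S + (U ∩ S^⊥). This is a packing between S and S^⊥. Since (S∩U)^⊥ contains S^⊥ + U, the optimality of S gives

dim S + dim S^⊥ ≥ f(S∩U) ≥ dim(S∩U) + dim S^⊥ + dim U − dim(U∩S^⊥).

Consequently

dim U′ = dim S + dim(U∩S^⊥) − dim(S∩U) ≥ dim U,

which proves (b).

Finally, α(V_S) ≤ ½ dim V_S by (a). Using (b),

dim V_S ≤ 2(dim V_S − α(V_S)) = 2(dim S^⊥ − α(V)) ≤ 2(n − α(V)). ∎

Two systems are *isometric* if some linear bijection between them preserves each b_k. For packings S and T, define

S∘T = S + (T ∩ S^⊥).

For optimal solutions on a graph, S∘T keeps the integer values of S and takes the values of T elsewhere.

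**Lemma 3.** *If S and T are optimal solutions of (SLP), then so are S∘T and T∘S, and their residual systems are isometric.*

*Proof:* The space S∘T is a packing, and it belongs to 𝓛 by Lemma 1. By (2-1) and the modular law,

(S∘T)^⊥ = S^⊥ ∩ (T^⊥ + S) = S + (S^⊥ ∩ T^⊥).

Hence the natural map from S^⊥ ∩ T^⊥ to V_{S∘T} is onto, and it preserves the forms. Its kernel is

(S + (T∩S^⊥)) ∩ T^⊥ = (S∩T^⊥) + (T∩S^⊥).

Both the domain and the kernel are symmetric in S and T. ∎

**THEOREM 4.** *All inclusion-maximal optimal solutions of (SLP) have the same dimension, and their residual systems are isometric.*

*Proof:* If S and T are maximal, then S∘T = S and T∘S = T. By Lemma 3, V_S and V_T are isometric. The dimensions agree because dim S = z − ½ dim V_S. ∎

We call this residual system the *core*. For a graph it is the subgraph on the vertices that are fractional in every optimal solution, as in [12]. For one nondegenerate symmetric form in characteristic different from 2, it is Witt's anisotropic part. In the second case S itself is usually not unique, so uniqueness has to be stated up to isometry.

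Call a system *irreducible* if 0 is its only optimal solution of (SLP). By Lemma 2(a), an optimal solution S is maximal exactly when V_S is irreducible.

## 3. ALGORITHM FOR DETERMINING THE WHOLE INTEGER-VALUED PART

From now on F = F_q, and "polynomial" means polynomial in n, m and log q. Since X^⊥ is the annihilator of 𝒜X, we have

f(X) = n + dim X − dim 𝒜X.

So the number c in (i) equals 2z − n, and X ∈ 𝓛 exactly when dim X − dim 𝒜X = c.

The role of the maximum flow is played by a map

M = Σ A_k ⊗ Y_k : V ⊗ F^d → V* ⊗ F^d, with rank M = (n−c)d.  (3-1)

Such a map can be found for every q, with d polynomial in n. If F is too small for (i), apply (i) over a suitable extension field. The number c does not change, because the least maximizer over the extension is invariant under the Galois group and is therefore defined over F. Then replace each entry of Y_k by its matrix of multiplication over F. This multiplies both d and the rank by the degree of the extension.

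**Lemma 5.** *Start from X = 0. Repeatedly replace X by the least subspace X′ such that*

X′ ⊗ F^d ⊇ M^{-1}(𝒜X ⊗ F^d),

*where M^{-1} denotes the inverse image. After at most n changes, X is the least member of 𝓛.*

*Proof:* This is the usual argument for Wong sequences (cf. [7]). For every X, the map M sends X ⊗ F^d into 𝒜X ⊗ F^d. Hence X ⊆ X′.

Let X_0 be the least member of 𝓛. The dimensions of X_0 ⊗ F^d and 𝒜X_0 ⊗ F^d differ by cd = dim ker M. So the first space contains ker M and is mapped onto the second. Thus M^{-1}(𝒜X_0 ⊗ F^d) = X_0 ⊗ F^d, and by induction X ⊆ X_0 throughout.

At the end, M^{-1}(𝒜X ⊗ F^d) = X ⊗ F^d. Moreover 𝒜X ⊗ F^d lies in the image of M, because 𝒜X ⊆ 𝒜X_0. Counting dimensions gives dim X = dim 𝒜X + c. Hence X ∈ 𝓛 and X = X_0. ∎

If c > 0, Lemmas 1 and 5 provide a nonzero optimal solution. There remains the case c = 0. The solution 0 is then optimal, and we must decide whether there is another.

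In this case M is invertible. Write each operator M^{-1}(A_k ⊗ I_d) as a d×d array of operators on V. Let Λ be the unital algebra generated by all these blocks.

**Lemma 6.** *If c = 0, then 𝓛 is the set of Λ-submodules of V.*

*Proof:* A subspace X is a submodule exactly when each M^{-1}(A_k ⊗ I_d) preserves X ⊗ F^d. Equivalently,

𝒜X ⊗ F^d ⊆ M(X ⊗ F^d).

The reverse inclusion always holds, and M is invertible. So the condition says that dim 𝒜X = dim X. ∎

In particular, if X is a submodule, then X^⊥ is a submodule of dimension n − dim X. Every nonzero optimal solution contains a simple submodule, which is again a packing. It therefore suffices to look for a simple submodule that is a packing.

Let W_1 be a simple submodule, found by (ii). If it is not a packing, simplicity gives W_1 ∩ W_1^⊥ = 0, so V = W_1 ⊕ W_1^⊥. Choose a simple submodule W_2 of W_1^⊥, then one of (W_1+W_2)^⊥, and so on. Either we meet a packing, or we obtain

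V = W_1 ⊕ … ⊕ W_t,  (3-2)

where the W_i are simple and mutually orthogonal, and W_i ∩ W_i^⊥ = 0.

A packing may still lie diagonally across isomorphic summands. Consider one isomorphism class, numbered W_1,…,W_r. If r = 1, the only submodule of this type is W_1, which is not a packing. Suppose r ≥ 2. Put W = W_1, and choose Λ-isomorphisms ι_i : W → W_i, with ι_1 the identity. By the theorems of Schur and Wedderburn, E = End_Λ(W) is a finite field. The submodules of V isomorphic to W are

W(e) = { Σ_i ι_i e_i x : x ∈ W }, with 0 ≠ e = (e_1,…,e_r) ∈ E^r.

The next lemma shows that all m forms together impose a single equation on e.

**Lemma 7.** *There are an automorphism a ↦ a\* of E, of order at most 2, and nonzero elements γ_1,…,γ_r fixed by it, such that W(e) is a packing if and only if*

γ_1 e_1 e_1\* + … + γ_r e_r e_r\* = 0.  (3-3)

*In expected polynomial time one can find a nonzero solution of (3-3), or determine that there is none.*

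*Proof:* Fix i ≥ 2 and a nonzero a ∈ E. Consider the submodules

D = {x + ι_i a x : x ∈ W} and D′ = D^⊥ ∩ (W ⊕ W_i).

Since D^⊥ has codimension dim W, we have dim D′ ≥ dim W. A vector of W orthogonal to D is orthogonal to W, and so is zero. The same holds for W_i. Hence both projections of D′, onto W and onto W_i, are isomorphisms. Therefore D′ = {y + ι_i a′y : y ∈ W} for some nonzero a′ ∈ E, and

B(x,y) + B(ι_i a x, ι_i a′y) = 0 for all x,y ∈ W.  (3-4)

Taking a = 1 gives a nonzero γ_i ∈ E with

B(ι_i x, ι_i y) = B(x, γ_i y).  (3-5)

Put γ_1 = 1, so that (3-5) also holds for i = 1. For general a, substitute (3-5) in (3-4) and put a\* = −(γ_i a′)^{-1}. With 0\* = 0, we obtain

B(ax, y) = B(x, a\*y) for all a ∈ E and x,y ∈ W.  (3-6)

Since W ∩ W^⊥ = 0, equation (3-6) determines a\* uniquely. It follows that a ↦ a\* is F-linear and, E being commutative, multiplicative. Applying τ to (3-6) gives (a\*)\* = a. Applying τ to (3-5) gives γ_i\* = γ_i.

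By the orthogonality of the summands, (3-5) and (3-6),

B(Σ ι_i e_i x, Σ ι_i e_i y) = Σ B(e_i x, γ_i e_i y) = B(x, (Σ γ_i e_i e_i\*) y).

This vanishes identically exactly when (3-3) holds.

The field E, the ι_i, the γ_i and the automorphism are found by solving linear equations. Let E_0 be the fixed field. Squares in a finite field can be recognized, and their square roots extracted, in expected polynomial time. There are three cases.

* *q is even.* Take e_1 = 1, let e_2 be the square root of γ_1/γ_2 in E_0, and set the other e_i to zero.

* *q is odd and E ≠ E_0.* The norm a ↦ aa\* is a surjective homomorphism of multiplicative groups. So for a random nonzero a, the element −γ_1/(γ_2 aa\*) is a square s² in E_0 with probability 1/2. Repeat until this happens, and take e = (1, as, 0,…,0).

* *q is odd and E = E_0.* If −γ_1/γ_2 is a square, there is a solution supported on the first two coordinates. If it is not a square and r = 2, there is no nonzero solution. If it is not a square and r ≥ 3, then γ_1e_1² + γ_2e_2² is a multiple of the norm form of the quadratic extension of E. On nonzero pairs it takes every nonzero value equally often. Thus, for a random nonzero pair, −(γ_1e_1² + γ_2e_2²)/γ_3 is a square with probability 1/2. Repeat until this happens, and take its square root as e_3. ∎

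**Labeling procedure:**

(1) *Initiating:* set S = 0.

(2) *Rank computation:* if V_S = 0, terminate. Otherwise compute M and c as in (3-1) for V_S. Steps (3) to (5) take place in V_S.

(3) *Labeling:* if c > 0, compute X by Lemma 5 and go to (6).

(4) *Splitting:* construct (3-2). If a simple submodule met on the way is a packing, call it X and go to (6).

(5) *Merging:* sort the summands into isomorphism classes, and examine (3-3) for each class with r ≥ 2. If one of these equations has a nonzero solution e, put X = W(e) and go to (6). Otherwise terminate.

(6) *Solution modification:* replace S by the inverse image of X in S^⊥, and go to (2).

**THEOREM 8.** *Over any finite field, the labeling procedure finds a maximal optimal solution S of (SLP), and hence the core. Its output is always correct, and its expected running time is polynomial.*

*Proof:* Each X reaching step (6) is a nonzero optimal solution for the current system. The first such X is optimal for V. By Lemma 2(a), S stays optimal after every later modification. If there is no modification, then c = 0 for V, and S = 0 is optimal.

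At termination, either V_S = 0 or, by Lemma 7, no simple submodule of V_S is a packing. By Lemma 6, V_S is then irreducible, so S is maximal.

Each modification increases dim S, so there are at most n of them. Each pass uses (i) once and (ii) at most n times. The rest consists of Lemma 7 and linear algebra of polynomial size. In particular, two simple summands are isomorphic exactly when the linear equations for a Λ-homomorphism between them have a nonzero solution. ∎

**Corollary 9.** *Over any finite field, the following can be done by Las Vegas algorithms in expected polynomial time.*

*(a) Decide whether δ = 0 and, if so, find a maximum packing.*

*(b) Reduce (SP) to a system of dimension at most 2(n − α) with the same gap.*

*Proof:* Part (b) follows from Theorem 8 and Lemma 2. If the core is zero, then dim S = z, so δ = 0 and S is a maximum packing. Suppose that the core has dimension w > 0. A packing of dimension w/2 in it would be a nonzero optimal solution of (SLP), contrary to irreducibility. Hence δ > 0. ∎

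Two classes with δ = 0 deserve mention.

First, suppose that V = V_1 ⊕ V_2 with both summands packings. Let p be the projection onto V_2, and take X ∈ 𝓛. The spaces

(X ∩ V_1) ⊕ p(X^⊥) and (X^⊥ ∩ V_1) ⊕ p(X)

are packings, since B(x,py) = B(x,y) for x ∈ V_1. Their dimensions add up to 2z, so δ = 0. Corollary 9 solves these instances in every characteristic, without being given V_1 or V_2.

Second, suppose that some linear combination of the forms is nonsingular, so that z = n/2. Corollary 9 then finds a packing of dimension n/2 whenever there is one. For odd q, this is the problem that Kipnis and Shamir [9] solved, also through invariant subspaces, for typical balanced oil and vinegar keys. Here nothing is assumed beyond the one nonsingular combination.

**Application:** Let V = F³ ⊕ F³, with coordinates x_i and x_i′, and take the six forms

x_i y_j + x_i′ y_j′  (i ≠ j).

These are two triangles that share their constraints. The sum of the three forms along a directed triangle is nonsingular, so c = 0. Step (4) may return the two copies of F³, neither of which is a packing. They are isomorphic, with E = F, and (3-3) reads e_1² + e_2² = 0.

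Over F_5, step (5) finds the maximum packing {(x,2x) : x ∈ F³}, which contains no coordinate vector. Over F_3 the equation has no nonzero solution, and the system is its own core.

## 4. SYSTEMS WITH A POSITIVE GAP

For graphs, branching after all integer-valued variables have been removed always lowers the relaxed optimum. This is the basis of the algorithms of [3,10]. Theorem 8 makes the same principle available here, with hyperplanes in place of vertices.

**Lemma 10.** *Let W be an irreducible system of dimension w > 0.*

*(a) Every hyperplane H of W, with the restricted forms, has z(H) ≤ (w−1)/2.*

*(b) For 1 ≤ a < w, one can list at most 2q^a hyperplanes such that every subspace of dimension a lies in one of them.*

*(c) If the given forms have rank at most ρ, one can list at most*

β = 2(q^{⌊ρ/2⌋+1} − 1)/(q − 1)

*hyperplanes such that every packing lies in one of them.*

*Proof:* Let S ⊆ H be a packing. If S = 0, its value in (SLP) for H is (w−1)/2. If S ≠ 0, irreducibility gives

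dim S + dim(S^⊥ ∩ H) ≤ f(S) ≤ w − 1.

This proves (a).

For (b), fix a subspace of W* of dimension a+1, and list the kernels of its nonzero members. There are (q^{a+1}−1)/(q−1) ≤ 2q^a kernels. Every subspace of dimension a is annihilated by one of these members.

For (c), some given form b is nonzero on W, since otherwise W would be an optimal solution. Let r ≤ ρ be its rank. The spaces

L = {b(·,y) : y ∈ W} and R = {b(x,·) : x ∈ W}

both have dimension r. For a packing U, let s be the dimension of {b(u,·) : u ∈ U}. This subspace of R annihilates U. The restriction map from L to U* also has rank s, so a subspace of L of dimension r − s annihilates U. One of these two subspaces has dimension at least ⌈r/2⌉.

Now fix a subspace of dimension ⌊r/2⌋+1 in each of L and R. Whatever U is, one of them contains a nonzero functional vanishing on U. List the kernels of their nonzero members. ∎

**THEOREM 11.** *Over F_q, a maximum packing can be found by a Las Vegas algorithm whose expected running time is a polynomial times*

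min { (4q^n)^δ, 2^n q^{n²/8}, 2^k q^{k²/4} }, where k = n − α.

*If the given forms have rank at most ρ, it can also be found in expected time a polynomial times β^{2δ}.*

*Proof:* We search for a packing of dimension at least a as follows. Compute S and the core W by Theorem 8. Put w = dim W and a′ = a − dim S. The *slack* of the call is

σ = 2z − 2a = w − 2a′.

If a′ ≤ 0, return S. If a′ > 0 and σ ≤ 0, report failure. This is correct, since either W = 0 or α(W) < w/2.

Otherwise, list hyperplanes of W by Lemma 10(b) with dimension a′, or by Lemma 10(c). Search each of them recursively with target a′, and lift any packing found to S^⊥. Lemmas 2(b) and 10 show that the search is correct. By Lemma 10(a), each recursive call has slack at most σ − 1. Neither the targets nor the ranks of the forms increase.

Apply this search to the core of the input. Let n_0 be its dimension, so that its optimum is α_0 = n_0/2 − δ. Try a = ⌊n_0/2⌋, ⌊n_0/2⌋ − 1, … until the search succeeds. Every target tried is at least α_0. The depth of the search is therefore at most n_0 − 2a ≤ 2δ. With rule (c), this gives the last assertion.

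With rule (b), the number of calls for one target is at most

(n+1)(2q^a)^{n_0−2a}.

The first bound follows from a ≤ n/2. The second follows from a(n_0 − 2a) ≤ n²/8. For the third, Lemma 2 gives n_0 − a ≤ n_0 − α_0 ≤ k. So the nonnegative numbers a and n_0 − 2a have sum at most k, and their product is at most k²/4. ∎

For forms of rank one, β = 2 and the bound is 4^δ over every finite field. This is the basic branching bound for graphs [10], now for products of arbitrary linear forms. For a p-group Γ with Γ/Z(Γ) elementary abelian, given by its multiplication table, Theorem 11 finds a largest abelian subgroup in expected time |Γ|^{(1/8)log_p|Γ|+O(1)}. The expected time is polynomial in |Γ| when δ is bounded.

Corollary 9 extends the recognition of König–Egerváry graphs [4] to all systems over finite fields. For positive gaps the extension is incomplete. We have not obtained a bound polynomial in n for fixed δ > 0 and forms of unbounded rank, and we do not know whether one exists. It would be a worst-case counterpart of the attack on unbalanced oil and vinegar keys in [8].

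## REFERENCES

[1] X. Bei, S. Chen, J. Guan, Y. Qiao and X. Sun, "From independent sets and vertex colorings to isotropic spaces and isotropic decompositions", *SIAM J. Comput.* 50 (2021); arXiv:1904.03950.

[2] A. Chermak and A. Delgado, "A measuring argument for finite groups", *Proc. Amer. Math. Soc.* 107 (1989).

[3] M. Cygan, M. Pilipczuk, M. Pilipczuk and J. O. Wojtaszczyk, "On multiway cut parameterized above lower bounds", *ACM Trans. Comput. Theory* 5 (2013).

[4] R. W. Deming, "Independence numbers of graphs: an extension of the Koenig–Egervary theorem", *Discrete Math.* 27 (1979).

[5] G. Glauberman, "Centrally large subgroups of finite p-groups", *J. Algebra* 300 (2006).

[6] G. Ivanyos and Y. Qiao, "Algorithms based on \*-algebras, and their applications to isomorphism of polynomials with one secret, group isomorphism, and polynomial identity testing", *SIAM J. Comput.* 48 (2019).

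[7] G. Ivanyos, Y. Qiao and K. V. Subrahmanyam, "Constructive non-commutative rank computation is in deterministic polynomial time", *Comput. Complexity* 27 (2018).

[8] A. Kipnis, J. Patarin and L. Goubin, "Unbalanced oil and vinegar signature schemes", *EUROCRYPT* 1999.

[9] A. Kipnis and A. Shamir, "Cryptanalysis of the oil and vinegar signature scheme", *CRYPTO* 1998.

[10] D. Lokshtanov, N. S. Narayanaswamy, V. Raman, M. S. Ramanujan and S. Saurabh, "Faster parameterized algorithms using linear programming", *ACM Trans. Algorithms* 11 (2014).

[11] G. L. Nemhauser and L. E. Trotter, "Vertex packings: structural properties and algorithms", *Math. Programming* 8 (1975).

[12] J.-C. Picard and M. Queyranne, "On the integer-valued variables in the linear vertex packing problem", *Math. Programming* 12 (1977).

[13] H.-G. Quebbemann, W. Scharlau and M. Schulte, "Quadratic and hermitian forms in additive and abelian categories", *J. Algebra* 59 (1979).

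[14] L. Rónyai, "Computing the structure of finite algebras", *J. Symbolic Comput.* 9 (1990).
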